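# Sharp limits of block-diagonal preconditioning for the primal Stokes–Darcy problem in narrow gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the best conditioning attainable by block-diagonal preconditioners for the primal Stokes–Darcy problem when a rigid wall is close to the porous medium. We consider a flat interface in a box and walls for which the problem is well posed and a Hardy inequality holds. Suppose the velocity block is within a factor $R$ of the viscous operator and the two pressures are coupled with rank at most $m$. Then the optimal squared condition number is of order $1+(R\lambda_{m+1})^{-1}$, where $\lambda_j$ are the eigenvalues of a scalar Steklov problem. For the standard coupling conditions and fixed $R$ and $m$, this is $\varepsilon^{-2}$ in a fluid layer of thickness $\varepsilon$ with permeability $k\le\varepsilon^3$. It is $k^{-2/5}$, for $k\le1$, when a parabolic wall touches the interface. At the continuous level, a modified fractional operator and one additional scalar solve restore robustness.

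## 1. Introduction

This work asks how far block-diagonal preconditioning of Stokes–Darcy flow can be improved once the geometry is counted among the parameters. The main contribution is a lower bound valid for every choice of the pressure blocks, together with a construction that attains it.

Boon, Koch, Kuchta and Mardal [3] obtained preconditioners for the primal problem that are robust in the viscosity, the permeability $k$ and the slip coefficient. They use the viscous operator for the velocity and separate blocks for the Stokes and Darcy pressures, the latter with a fractional interface term. Later work made such terms cheaper [4, 10], avoided them in other formulations [2, 8], and deflated near-kernels caused by boundary conditions [9]. The constants in [3] depend on the fluid domain. This matters in applications such as the sub-arachnoid space, where the fluid forms a thin film on the porous medium.

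For the Stokes equations alone, thin domains can be handled by changing only the pressure block. Sande, Koch, Kuchta and Mardal [13] proved this for slender domains. Xin, Xie and Gong [17] gave a distance-weighted pressure norm whose equivalence constants depend only on the dimension and a Hardy constant. It is noted in [13, Example 2] that the preconditioners of [3] may deteriorate on slender domains. One might expect better pressure blocks to repair them too. We prove that none can.

Our setting is the box geometry of [3, Example 2.1], with a rigid obstacle subject to assumptions (H1) and (H2) below. We consider symmetric positive definite preconditioners that separate the velocity from the pressures. The velocity block may differ from the viscous operator by a spectral factor $R$, and the block coupling the two pressures may have rank $m$. Everything else is arbitrary, and may be nonlocal and depend on all the data. Theorem 3.5 states that

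$$\inf\ \operatorname{cond}^2\ \asymp\ 1+\frac1{R\,\lambda_{m+1}},$$

with constants depending only on the Hardy constant. A corresponding lower bound survives the removal of outlying eigenvalues. For the standard coupling conditions in dimension $d\in\{2,3\}$, and with $\nu=(m+1)^{1/(d-1)}$, the formula gives:

| Height of the fluid gap | Optimal $\operatorname{cond}^2$ |
|---|---|
| $\varepsilon$ | $1+R^{-1}(\varepsilon^2\nu^2+k\nu/\varepsilon)^{-1}$ |
| $\varepsilon+\lvert x'-x_*\rvert^2$ | $1+R^{-1}(\varepsilon\nu^2+k^{2/5}\nu^{8/5})^{-1}$ |

The second row includes $\varepsilon=0$. Thus there is a fixed cuspidal domain on which no preconditioner with the block structure and velocity block of [3] is robust in the permeability.

Several ingredients have precedents. For positive definite matrices, optimal two-block scaling is governed by the angle between the blocks [5], and spectral low-rank corrections are standard [11]. Our abstract upper bound uses an augmented Lagrangian [7]. Some restriction on the velocity block is needed for a lower bound, because nested exact Schur complements always give a robust block-diagonal preconditioner [15]. Lemma 3.2 adapts the Stokes estimates of [13, 17], and the exponent $2/5$ is familiar from lubrication theory for permeable bodies [12]. To our knowledge, the optimum for the indefinite system and its identification with a Steklov spectrum are new.

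Section 2 states the problem and gives a motivating example. Section 3 develops an abstract theory and applies it to the coupled system. Section 4 evaluates the result for narrow gaps. Appendix A transfers the lower bounds to conforming discretizations.

## 2. Problem formulation

Let $d\in\{2,3\}$, write $x=(x',x_d)$, and identify $\Sigma=(0,1)^{d-1}$ with $\Sigma\times\{0\}$. The porous medium is $\Omega_D=\Sigma\times(-1,0)$. Let $\Omega_0=\Sigma\times(0,1)$, and let the *wall* $W\subset\overline{\Omega}_0$ be a closed set containing the top face. Define

$$\Omega_S=\Omega_0\setminus W,\qquad \Gamma=\Sigma\setminus W,\qquad \Gamma^\sigma=(\partial\Sigma\times(0,1))\setminus W,\qquad \delta=\operatorname{dist}(\cdot,W).$$

We assume $\Gamma\neq\emptyset$. Note that $\delta\le1$ on $\overline\Omega_0$. The fluid satisfies no-slip conditions on $W$ and traction conditions on $\Gamma^\sigma$. The Darcy pressure vanishes at $x_d=-1$, and the rest of $\partial\Omega_D\setminus\Gamma$ is impermeable.

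Let $H^1_W$ be the closure in $H^1(\Omega_0)$ of the Lipschitz functions vanishing near $W$. The spaces are

$$V=(H^1_W)^d,\qquad Q_S=L^2(\Omega_S),\qquad Q_D=\{w\in H^1(\Omega_D):w|_{x_d=-1}=0\},\qquad Q=Q_S\times Q_D.$$

We make two assumptions.

* **(H1)** $\|w/\delta\|_{\Omega_S}\le C_H\|\nabla w\|_{\Omega_S}$ for all $w\in H^1_W$.
* **(H2)** The divergence maps $V$ onto $Q_S$.

Assumption (H2) only ensures well-posedness, and no constant associated with it enters our bounds. Both assumptions hold when the wall is a Lipschitz graph (Section 4.1). Constants hidden in $\lesssim$ and $\asymp$ depend only on $C_H$ unless stated otherwise. Norms and inner products indexed by a set are those of $L^2$.

### 2.1. Two variational formulations

Let $\boldsymbol n$ be the outer normal of $\Omega_0$, and let $v_n$ and $v_\tau$ be the normal and tangential traces of $v$. We consider

$$\mathcal A=\begin{bmatrix}A&B'\\B&-C\end{bmatrix}:V\times Q\to(V\times Q)',\tag{2.1}$$

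where, with $\nabla^s$ the symmetric gradient,

$$\begin{aligned}
\langle Au,v\rangle&=2\mu(\nabla^su,\nabla^sv)_{\Omega_S}+\beta_\tau(u_\tau,v_\tau)_\Gamma+\beta_n(u_n,v_n)_\Gamma,\\
\langle Bv,p\rangle&=-(\nabla\cdot v,p_S)_{\Omega_S}+(v_n,p_D)_\Gamma,\\
\langle Cp,q\rangle&=\mu^{-1}k(\nabla p_D,\nabla q_D)_{\Omega_D}.
\end{aligned}$$

The parameters $\mu,k>0$ and $\beta_\tau,\beta_n\ge0$ are constants. The case $\beta_n=0$ is the *Trace* formulation of [3], which has the standard coupling conditions. The case $\beta_n>0$ is the *Robin* formulation.

Scaling $u$ by $\mu^{-1/2}$ and $p$ by $\mu^{1/2}$ replaces $(\mu,\beta_\tau,\beta_n)$ by $(1,\beta_\tau/\mu,\beta_n/\mu)$ and preserves all block structures. We therefore set $\mu=1$. Define

$$\|v\|_A^2=\langle Av,v\rangle,\qquad |p|_B=\sup_{v\in V}\frac{\langle Bv,p\rangle}{\|v\|_A},\qquad \|p\|_Q^2=|p|_B^2+\langle Cp,p\rangle.\tag{2.2}$$

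Korn's inequality on the fixed cube $\Omega_0$ and (H1) give

$$\|\nabla v\|_{\Omega_S}+\|v/\delta\|_{\Omega_S}\lesssim\|v\|_A,\qquad v\in V.\tag{2.3}$$

### 2.2. Motivating example

**Example 2.1 (Cancellation between the pressures).** Let $\Omega_S=\Sigma\times(0,\varepsilon)$ and $\beta_n=0$. Take $\phi=\prod_{i<d}\sin(\pi x_i)$ and $p=(\phi,(1+x_d)\phi)$. The two pressures agree on $\Gamma$, so

$$\langle Bv,p\rangle=(v,\nabla\phi)_{\Omega_S}\lesssim\varepsilon^{3/2}\|v\|_A,\qquad \|p\|_Q^2\lesssim\varepsilon^3+k.$$

The pressure norm of [3] contains $\|p_D\|_{H^{-1/2}(\Gamma)}\asymp1$. By (3.3) below, the preconditioned operator of [3] has spectrum within $O(\varepsilon^3+k)$ of zero. It also has the eigenvalue $1$ on $\ker B$. Its condition number is therefore $\gtrsim(\varepsilon^3+k)^{-1}$.

Testing with $v=(1-x_d/\varepsilon)\phi\,\boldsymbol n$ also gives $\|(0,p_D)\|_Q^2\gtrsim\varepsilon$. For small $\varepsilon$ and $k\ll\varepsilon$, the pair $p$ thus has a much smaller norm than its Darcy component. A block-diagonal norm cannot reproduce this. We next quantify the obstruction.

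## 3. Abstract setting

### 3.1. Notation and preliminaries

In Sections 3.1 and 3.2, $V$, $Q_S$ and $Q_D$ are arbitrary real Hilbert spaces. The bounded operator $\mathcal A$ has the form (2.1), where:

* $A$ is symmetric and coercive;
* $B=(B_S,B_D)$, and $B_S:V\to Q_S'$ is onto;
* $C=\operatorname{diag}(0,C_D)$, and $C_D$ is symmetric and coercive.

Then $\|\cdot\|_Q$ is an equivalent norm on $Q$. We use [3, Theorem 3.1] in the following form.

**(F)** In the norm $(\|u\|_A^2+\|p\|_Q^2)^{1/2}$ and its dual, $\mathcal A$ and $\mathcal A^{-1}$ are bounded by absolute constants.

For $R\ge1$ and an integer $m\ge0$, let $\mathfrak P(R,m)$ be the set of bounded, symmetric, coercive operators $\mathcal P=\operatorname{diag}(P_V,P_Q)$ such that

* $\gamma A\le P_V\le\gamma RA$ for some $\gamma>0$, and
* the off-diagonal block $P_{SD}:Q_D\to Q_S'$ of $P_Q$ has rank at most $m$.

The preconditioner is $\mathcal P^{-1}$. The Trace and Robin preconditioners of [3] correspond to elements of $\mathfrak P(1,0)$.

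Let $\operatorname{cond}(\mathcal P)$ be the ratio of the largest to the smallest modulus in the spectrum of $\mathcal P^{-1}\mathcal A$. We prove the lower bounds for a more forgiving quantity. For an integer $l\ge0$, let $\mathcal K_l(\mathcal P)$ be the infimum of $a_1c_1/(a_0c_0)$ over all sets

$$[-a_1,-a_0]\cup[c_0,c_1],\qquad 0<a_0\le a_1,\quad 0<c_0\le c_1,\tag{3.1}$$

that contain this spectrum apart from eigenvalues of total multiplicity at most $l$. Then $1\le\mathcal K_l\le\mathcal K_0\le\operatorname{cond}^2$. For intervals of equal length, $a_1c_1/(a_0c_0)$ is the quantity in the usual MinRes estimate [6].

Finally, for $w\in Q_D$ and $j\geq1$, set

$$t(w)=\min_{p_S\in Q_S}\|(p_S,w)\|_Q^2,\qquad s_j=\inf_{\substack{X\subset Q_D\\ \dim X=j}}\ \sup_{w\in X\setminus\{0\}}\frac{t(w)}{\|(0,w)\|_Q^2}\in(0,1],\tag{3.2}$$

with $s_j=1$ if $j>\dim Q_D$. The $s_j$ are the squared sines of the principal angles between the two pressure spaces. The minimizing pair in $t(w)$ depends linearly on $w$ and is denoted by $\widehat w$.

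### 3.2. Optimal conditioning of perturbed saddle point problems

**Theorem 3.1.** *Let $R\ge1$ and $m,l\ge0$.*

1. *If $\dim\ker B>l$, then every $\mathcal P\in\mathfrak P(R,m)$ satisfies $\mathcal K_l(\mathcal P)\ge(2Rs_{m+3l+1})^{-1}$.*
2. *Some $\mathcal P\in\mathfrak P(R,m)$ satisfies $\operatorname{cond}(\mathcal P)^2\le c\,(1+(Rs_{m+1})^{-1})$, with $c$ an absolute constant.*

*Proof.* (1) Use $\mathcal P$ as the inner product and identify the spaces with their duals. Fix a set (3.1), and let $\mathcal X$ be the corresponding spectral subspace of $\mathcal A$. It has codimension at most $l$, and so do

$$V^0=\{v:(v,0)\in\mathcal X\},\qquad Q^0=\{p:(0,p)\in\mathcal X\}.$$

The pressure block of $\mathcal A^{-1}$ is $-\mathcal S^{-1}$, where $\mathcal S=BA^{-1}B'+C$ induces $\|\cdot\|_Q$. Since $\mathcal A^{-1}\ge-1/a_0$ on $\mathcal X$, we have $\langle\mathcal S^{-1}p,p\rangle\le\|p\|^2/a_0$ on $Q^0$. Together with $\|p\|^4\le\langle\mathcal Sp,p\rangle\langle\mathcal S^{-1}p,p\rangle$, this yields

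$$\|p\|_Q^2\ge a_0\|p\|^2,\qquad p\in Q^0.\tag{3.3}$$

Next, $(\mathcal A-c_0)(\mathcal A+a_0)\ge0$ on $\mathcal X$. For a nonzero $v\in V^0\cap\ker B$ this gives $\langle(A-c_0)v,(A+a_0)v\rangle\ge0$, so $\|A\|\ge c_0$. The condition on $P_V$ then implies $A\ge c_0/R$.

We also have $(c_1-\mathcal A)(\mathcal A+a_1)\ge0$ on $\mathcal X$, that is,

$$\|\mathcal Ax\|^2\le(c_1-a_1)\langle\mathcal Ax,x\rangle+a_1c_1\|x\|^2,\qquad x\in\mathcal X.$$

Let $Q^1=\{p\in Q^0:B'p\in V^0\}$, which has codimension at most $2l$. We claim that $\|B'p\|^2\le a_1c_1\|p\|^2$ on $Q^1$. If $c_1\ge a_1$, take $x=(0,p)$. Otherwise, take $x=(v,0)$ with $v=B'p$ to get $\|Bv\|^2\le a_1c_1\|v\|^2$, and use $\|v\|^2=\langle Bv,p\rangle$. Since $\langle Cp,p\rangle\le a_1\|p\|^2$ on $Q^0$, it follows that

$$\|p\|_Q^2\le\Big(\frac{Ra_1c_1}{c_0}+a_1\Big)\|p\|^2\le\frac{2Ra_1c_1}{c_0}\|p\|^2,\qquad p\in Q^1.\tag{3.4}$$

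Every subspace of $Q_D$ of dimension $m+3l+1$ contains some $w\ne0$ with $P_{SD}w=0$, $\widehat w\in Q^0$ and $(0,w)\in Q^1$. The first condition makes $(0,w)$ orthogonal to $Q_S\times\{0\}$. Hence

$$t(w)=\|\widehat w\|_Q^2\ge a_0\|\widehat w\|^2\ge a_0\|(0,w)\|^2\ge\frac{a_0c_0}{2Ra_1c_1}\|(0,w)\|_Q^2.$$

This proves (1), which is trivial if $m+3l+1>\dim Q_D$.

(2) Let $M=B_SA^{-1}B_S'$. Then $\Pi=A^{-1}B_S'M^{-1}B_S$ is the $A$-orthogonal projection onto $A^{-1}B_S'Q_S$. Choose

$$P_V=A_R:=A+(R-1)B_S'M^{-1}B_S.$$

We have $A\le A_R\le RA$ and $A_R^{-1}=(I-\Pi+R^{-1}\Pi)A^{-1}$. Put $Y=\Pi A^{-1}B_D'$ and $z(p)=A^{-1}B_S'p_S+Yp_D$. The pressure norm (2.2), formed with $A_R$ in place of $A$, is

$$\|p\|_R^2=t(p_D)+R^{-1}\|z(p)\|_A^2.$$

Let $\mathcal A_R$ be (2.1) with $A_R$ in place of $A$. Since $C$ vanishes on $Q_S$,

$$\mathcal A_R=\mathcal A\,\mathcal U,\qquad \mathcal U(u,p_S,p_D)=(u,\ p_S+(R-1)M^{-1}B_Su,\ p_D).$$

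The added pressure has squared $\|\cdot\|_R$-norm $R^{-1}(R-1)^2\|\Pi u\|_A^2\le\|u\|_{A_R}^2$. Thus $\mathcal U$ has norm at most $2$ with respect to $\|u\|_{A_R}^2+\|p\|_R^2$. By (F), $\mathcal A^{-1}=\mathcal U\mathcal A_R^{-1}$ is bounded by an absolute constant in this norm.

Write $s=s_{m+1}$ and $\theta=1+(Rs)^{-1}$. Let $F$ be the spectral projection for $[0,s)$ of the form $t$ relative to $\|(0,\cdot)\|_Q^2$. By (3.2), its rank is at most $m$. Moreover,

$$\|Y(I-F)w\|_A^2\le\|(0,(I-F)w)\|_Q^2\le t(w)/s.$$

Hence $z_m(p)=A^{-1}B_S'p_S+YFp_D$ satisfies $R^{-1}\|z(p)-z_m(p)\|_A^2\le(\theta-1)t(p_D)$. Define

$$\langle P_Qp,p\rangle=t(p_D)+(\theta R)^{-1}\|z_m(p)\|_A^2.$$

The off-diagonal block has rank at most $m$, and

$$C\le P_Q,\qquad \langle P_Qp,p\rangle\le3\|p\|_R^2,\qquad \|p\|_R^2\le2\theta\langle P_Qp,p\rangle.$$

By the second inequality, $\mathcal A^{-1}$ is still bounded by an absolute constant in the $\mathcal P$-norm. The first and third, together with $A\le A_R$, bound $\mathcal A$ by $1+\sqrt{2\theta}$. ∎

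### 3.3. The coupled pressure norm

We return to the Stokes–Darcy problem. On $\Gamma$, let $\rho=(\delta^{-1}+\beta_n)^{-1}\le\delta$. Define

$$Z_S=\{q\in L^2(\Omega_S):\delta\nabla q\in L^2(\Omega_S)^d\},\qquad Z=Z_S\times Q_D\subset Q,$$

and the scalar energies

$$\begin{aligned}
e_S(q_S)&=\|\delta\nabla q_S\|_{\Omega_S}^2+\|\delta^{1/2}q_S\|_{\Gamma^\sigma}^2,\\
e(q)&=e_S(q_S)+\|\rho^{1/2}(q_S-q_D)\|_\Gamma^2+k\|\nabla q_D\|_{\Omega_D}^2.
\end{aligned}\tag{3.5}$$

The form $e$ treats the fluid as a porous medium of permeability $\delta^2$.

We use a Whitney decomposition [16, Chapter VI]. Let $T_i$, of side $\ell_i$, be the maximal closed dyadic subcubes of $\overline\Omega_0$ with $4\operatorname{diam}T_i\le\operatorname{dist}(T_i,W)$. They cover $\overline\Omega_0\setminus W$. Write $j\sim i$ if $T_j\cap T_i\neq\emptyset$. Let $\omega_i$ be the intersection of $\Omega_0$ with the open concentric cube of side $5\ell_i/4$. The following properties are standard.

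* The boxes $\omega_i$ have bounded overlap and finitely many shapes, and $\delta\asymp\ell_i$ on $\omega_i$. The box $\omega_i$ reaches a face of $\Omega_0$ only if $T_i$ does.
* If $\omega_j$ meets $T_i$, then $j\sim i$. If $j\sim i$, then $\ell_j\asymp\ell_i$ and $|\omega_i\cap\omega_j|\gtrsim\ell_i^d$.
* There is a smooth partition of unity $\varphi_i\ge0$ on $\overline\Omega_0\setminus W$, subordinate to the enlarged cubes, with $|\nabla\varphi_i|\lesssim\ell_i^{-1}$.

Summing scaled trace inequalities over the cubes gives

$$\|\delta^{-1/2}w\|_{\Gamma\cup\Gamma^\sigma}\lesssim\|\nabla w\|_{\Omega_S}+\|w/\delta\|_{\Omega_S}.\tag{3.6}$$

Taking $w=\delta q_S$ shows that $e$ is finite on $Z$. For $\delta^{1/2}g\in L^2(\Gamma)$, inequalities (2.3) and (3.6) give

$$\|g\|_*:=\sup_{v\in V}\frac{(g,v_n)_\Gamma}{\|v\|_A}\lesssim\|\rho^{1/2}g\|_\Gamma.\tag{3.7}$$

For $v\in V$, $p\in Q$ and $q_S\in Z_S$, integration by parts and density yield

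$$\langle Bv,p\rangle=-(\nabla\cdot v,p_S-q_S)_{\Omega_S}+(v_n,p_D-q_S)_\Gamma+\big[(v,\nabla q_S)_{\Omega_S}-(v_n,q_S)_{\Gamma^\sigma}\big].\tag{3.8}$$

By (2.3) and (3.6), the bracket is $\lesssim e_S(q_S)^{1/2}\|v\|_A$ in modulus.

**Lemma 3.2.** *Assume (H1). For every $p\in Q$ there is $q_S\in Z_S$ with*

$$\|p_S-q_S\|_{\Omega_S}^2+e_S(q_S)+\|p_D-q_S\|_*^2\lesssim|p|_B^2.$$

*Proof.* Let $V_i$ consist of the fields in $H^1(\omega_i)^d$ that vanish on $\partial\omega_i\setminus\Gamma^\sigma$. Their extensions by zero lie in $V$ and vanish on $\Gamma$. Put

$$b_i=\sup_{v\in V_i}\frac{\langle Bv,p\rangle}{\|\nabla v\|_{\omega_i}}.$$

Choose $v_i\in V_i$ with $\langle Bv_i,p\rangle=\|\nabla v_i\|_{\omega_i}^2=b_i^2$. Testing with finite sums of the $v_i$ and using bounded overlap gives $\sum_ib_i^2\lesssim|p|_B^2$.

Let $c_i=0$ if $T_i$ touches the lateral boundary of $\Omega_0$. Otherwise let $c_i$ be the mean of $p_S$ over $\omega_i$. The Stokes inf-sup condition on a box, with a free face in the first case, gives $\|p_S-c_i\|_{\omega_i}\lesssim b_i$. Comparing on $\omega_i\cap\omega_j$, we get $|c_i-c_j|\lesssim\ell_i^{-d/2}(b_i+b_j)$ for $j\sim i$.

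Set $q_S=\sum_jc_j\varphi_j$. On $T_i$ we have $q_S-c_i=\sum_{j\sim i}(c_j-c_i)\varphi_j$, so

$$|q_S-c_i|+\ell_i|\nabla q_S|\lesssim\ell_i^{-d/2}\sum_{j\sim i}b_j.$$

The set $\Gamma^\sigma$ is covered by cubes with $c_i=0$. Squaring, integrating and summing therefore bounds the first two terms of the claim. The third then follows from (3.8). ∎

Let $\mathcal I$ index the cubes $T_i$ that have a face in $\overline\Sigma$. For $i\in\mathcal I$, let $\psi_i\ge0$ be a scaled copy on $T_i$ of a fixed Lipschitz function that vanishes on all other faces, normalized by $\int_\Gamma\psi_i=\ell_i^{d-1}$. Define on $\Gamma$

$$\bar g_i=\ell_i^{1-d}(g,\psi_i)_\Gamma,\qquad I_\delta g=\sum_{i\in\mathcal I}\bar g_i\varphi_i.$$

**Lemma 3.3.** *For $\delta^{1/2}g\in L^2(\Gamma)$ and $q_S\in Z_S$,*

$$\|\rho^{1/2}I_\delta g\|_\Gamma\lesssim\|g\|_*,\qquad \|\delta^{1/2}(q_S-I_\delta q_S)\|_\Gamma\lesssim\|\delta\nabla q_S\|_{\Omega_S}.\tag{3.9}$$

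*There is a linear map $J:Q_D\to Q_D$ with $Jw=I_\delta w$ on $\Gamma$ and $\|\nabla Jw\|_{\Omega_D}\lesssim\|\nabla w\|_{\Omega_D}$.*

*Proof.* Let $\rho_i=(\ell_i^{-1}+\beta_n)^{-1}$ and $v=\boldsymbol n\sum\rho_i\bar g_i\psi_i$, summed over a finite subset of $\mathcal I$, with $\boldsymbol n$ the constant normal of $\Gamma$. Then $v_\tau=0$, and

$$(g,v_n)_\Gamma=\sum\rho_i\ell_i^{d-1}\bar g_i^2\gtrsim\|v\|_A^2.$$

Hence $\|\rho^{1/2}I_\delta g\|_\Gamma^2\lesssim\sum_{\mathcal I}\rho_i\ell_i^{d-1}\bar g_i^2\lesssim\|g\|_*^2$.

The averages reproduce constants. The scaled Poincaré and trace inequalities therefore give

$$\ell_i^{-2}\|f-\bar f_i\|_{\omega_i}^2+\ell_i^{-1}\|f-\bar f_i\|_{\partial\omega_i}^2\lesssim\|\nabla f\|_{\omega_i}^2.\tag{3.10}$$

On $\Gamma$ we have $f-I_\delta f=\sum_{\mathcal I}\varphi_i(f-\bar f_i)$, and the second bound in (3.9) follows.

Finally, let $\varphi_i^*$ be the reflection of $\varphi_i$ in $x_d=0$, and put $Jw=w-\sum_{\mathcal I}\varphi_i^*(w-\bar w_i)$. By (3.10) on the reflected boxes, the series converges in $H^1(\Omega_D)$ with the required bound. Its terms vanish for $x_d\le-1/2$, so $Jw\in Q_D$. ∎

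Define the block-diagonal norm

$$\|p\|_{\mathcal D}^2=\|p_S\|_{\Omega_S}^2+\|p_D\|_*^2+k\|\nabla p_D\|_{\Omega_D}^2.$$

**Theorem 3.4.** *Assume (H1). Then*

$$\|p\|_Q^2\asymp\inf_{q\in Z}\big(\|p-q\|_{\mathcal D}^2+e(q)\big),\qquad p\in Q.$$

*The equivalence remains true if the infimum is restricted to $q_D=Jp_D$.*

*Proof.* Clearly $\|p\|_Q\lesssim\|p\|_{\mathcal D}$. By (3.7) and (3.8), $\|q\|_Q^2\lesssim e(q)$ on $Z$. The triangle inequality gives one direction.

For the other, take $q_S$ from Lemma 3.2 and $q_D=Jp_D$. On $\Gamma$,

$$q_D-q_S=I_\delta(p_D-q_S)-(q_S-I_\delta q_S).$$

Thus (3.9) gives $\|\rho^{1/2}(q_D-q_S)\|_\Gamma\lesssim|p|_B$. By (3.7),

$$\|p_D-q_D\|_*\le\|p_D-q_S\|_*+\|q_S-q_D\|_*\lesssim|p|_B.$$

The remaining terms are bounded by Lemma 3.2 and the stability of $J$. ∎

### 3.4. The optimal condition number

For $w\in Q_D$, let $e_D(w)=\inf_{q_S\in Z_S}e(q_S,w)$. Define

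$$\lambda_j=\inf_{\substack{X\subset Q_D\\ \dim X=j}}\ \sup_{w\in X\setminus\{0\}}\frac{e_D(w)}{\|\rho^{1/2}w\|_\Gamma^2},\tag{3.11}$$

where a quotient with zero denominator is $+\infty$. The form $e_D$ is bounded and coercive on $Q_D$, and the trace is compact. Hence $0<\lambda_1\le\lambda_2\le\dots$ are the eigenvalues of a scalar Steklov problem.

**Theorem 3.5.** *Assume (H1) and (H2). For all $k>0$, $\beta_\tau,\beta_n\ge0$, $R\ge1$ and $m\ge0$,*

$$\inf_{\mathcal P\in\mathfrak P(R,m)}\operatorname{cond}(\mathcal P)^2\ \asymp\ \inf_{\mathcal P\in\mathfrak P(R,m)}\mathcal K_0(\mathcal P)\ \asymp\ 1+\frac1{R\lambda_{m+1}}.\tag{3.12}$$

*Moreover, $\mathcal K_l(\mathcal P)\gtrsim(R\lambda_{m+3l+1})^{-1}$ for all $\mathcal P\in\mathfrak P(R,m)$ and $l\ge0$. The constants depend only on $C_H$.*

*Proof.* The kernel of $B$ contains all smooth solenoidal fields with compact support in $\Omega_S$, so it has infinite dimension. By Theorem 3.1, it suffices to prove

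$$s_j\asymp\min\{1,\lambda_j\}.\tag{3.13}$$

Note that $\|(0,w)\|_Q^2=\|w\|_*^2+k\|\nabla w\|_{\Omega_D}^2$.

*Upper bound on $s_j$.* Theorem 3.4 gives $t(w)\lesssim e_D(w)$. For any $q_S\in Z_S$, write on $\Gamma$

$$w=I_\delta w+I_\delta(q_S-w)+(q_S-I_\delta q_S)+(w-q_S).$$

Then (3.7) and (3.9) give

$$\|\rho^{1/2}w\|_\Gamma^2\le c\,\big(\|(0,w)\|_Q^2+e_D(w)\big),\qquad c=c(C_H).$$

Suppose $e_D(w)\le\lambda\|\rho^{1/2}w\|_\Gamma^2$ on a space $X$, with $c\lambda\le1/2$. The last term can then be absorbed, and $t(w)\lesssim\lambda\|(0,w)\|_Q^2$ on $X$. Since also $s_j\le1$, we obtain $s_j\lesssim\min\{1,\lambda_j\}$.

*Lower bound on $s_j$.* Applying the last assertion of Theorem 3.4 to $\widehat w$ gives

$$\|w-Jw\|_*^2+e_D(Jw)\lesssim t(w).$$

With (3.7) and $k\|\nabla w\|_{\Omega_D}^2\le t(w)$, this implies

$$\|(0,w)\|_Q^2\le c'\big(t(w)+\|\rho^{1/2}Jw\|_\Gamma^2\big),\qquad c'=c'(C_H).$$

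Suppose $t(w)\le s\|(0,w)\|_Q^2$ on a space $X$, with $c's\le1/2$. Then $\|(0,w)\|_Q^2\le2c'\|\rho^{1/2}Jw\|_\Gamma^2$ on $X$. Thus $J$ is injective on $X$, and the quotient in (3.11) is $\lesssim s$ on $JX$. Hence $\min\{1,\lambda_j\}\lesssim s_j$. ∎

### 3.5. A robust coupled preconditioner

Theorem 3.4 also identifies the coupling that removes the obstruction. Let $L=-\Delta_\Gamma+\delta^{-2}$ be the self-adjoint operator in $L^2(\Gamma)$ with form domain $\{f\in H^1(\Gamma):f/\delta\in L^2(\Gamma)\}$. Let $E:Z\to Z'$ be the operator of the form $e$. Define

$$\mathcal B=\begin{bmatrix}A^{-1}&\\&\begin{bmatrix}I&\\&-k\Delta+(L^{1/2}+\beta_n)^{-1}\end{bmatrix}^{-1}+E^{-1}\end{bmatrix},\tag{3.14}$$

where the fractional term acts on the trace on $\Gamma$. Compared with [3], the interface Laplacian carries the potential $\delta^{-2}$, and there is one diffusion solve across both subdomains.

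**Corollary 3.6.** *Under (H1) and (H2), the condition number of $\mathcal B\mathcal A$ is bounded in terms of $C_H$ alone.*

*Proof.* We first show that

$$\|g\|_*^2\asymp\big((L^{1/2}+\beta_n)^{-1}g,g\big)_\Gamma,\qquad g\in L^2(\Gamma).\tag{3.15}$$

By (2.3), $\|v\|_A^2\gtrsim\|\nabla v_d\|_{\Omega_S}^2+\|v_d/\delta\|_{\Omega_S}^2+\beta_n\|v_d\|_\Gamma^2$. The reverse holds when $v_d$ is the only nonzero component. It therefore suffices to show that the trace norm induced on $\Gamma$ by $\|\nabla w\|_{\Omega_S}^2+\|w/\delta\|_{\Omega_S}^2$ is equivalent to $\|L^{1/4}\cdot\|_\Gamma$. Any function for which this energy is finite belongs to $H^1_W$, as one sees by cutting it off where $\delta$ is small.

Put $\delta_0(x)=\delta(x',0)$. By the spectral theorem, $\|L^{1/4}f\|_\Gamma^2$ is the minimum of

$$\int_{\Gamma\times(0,\infty)}|\nabla w|^2+\delta_0^{-2}w^2$$

over all extensions $w$ of $f$. The function $\chi=(1-2x_d/\delta_0)_+$ equals one on $\Gamma$. Where $\chi>0$, we have $\delta\asymp\delta_0$ and $|\nabla\chi|\le3/\delta_0$. Multiplication by $\chi$ thus preserves traces and maps each of the two energy spaces boundedly into the other. This proves (3.15).

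By (H2) and $\|q\|_Q^2\lesssim e(q)$, the space $(Z,e)$ is complete and continuously embedded in $Q$. The Riesz map of a sum norm is the sum of the two inverses [1]. By Theorem 3.4 and (3.15), the pressure block of (3.14) is therefore uniformly equivalent to the Riesz map of $\|\cdot\|_Q$. Now apply (F). ∎

## 4. Narrow gaps

### 4.1. Walls given by graphs

Let $W=\{x\in\overline\Omega_0:x_d\ge H(x')\}$, where $H:\overline\Sigma\to[0,1]$ is Lipschitz and not identically zero. In this subsection, constants depend only on the Lipschitz constant, which is at most $\sqrt2$ in both examples below.

We have $\delta\asymp H-x_d$ in $\Omega_S$, so the one-dimensional Hardy inequality gives (H1). To check (H2), we may take $\beta_n=0$. Apply Lemma 3.2 to $p=(p_S,0)$. By (3.9), the resulting $q_S$ satisfies $\|\delta^{1/2}q_S\|_\Gamma\lesssim|p|_B$. Integration by parts in $x_d$ gives

$$\|q_S\|_{\Omega_S}^2\le2\|H^{1/2}q_S\|_\Gamma^2+4\|(H-x_d)\partial_dq_S\|_{\Omega_S}^2.$$

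Hence $\|p_S\|_{\Omega_S}\lesssim|(p_S,0)|_B$, which is (H2).

We use two estimates for the eigenvalues. First, let $G\subset\Gamma$ be a cube of side $a$. Let $\Phi_N(G)$ be the span of the $N^{d-1}$ products of the first $N$ sine modes in each direction on $G$, extended by zero. For $\phi\in\Phi_N(G)$, take $q_S=\phi(x')$ and $w=\phi(x')(1+Nx_d/a)_+$. Then

$$e_D(w)\lesssim\Big(\sup_GH^3\,\frac{N^2}{a^2}+k\,\frac Na\Big)\|\phi\|_\Gamma^2.\tag{4.1}$$

Second, for $q_S\in Z_S$ let $\bar q(x')=2\int_0^{1/2}q_S(x',sH(x'))\,ds$. Since $\delta\asymp H$ for $x_d\le H/2$, the chain rule and the Cauchy–Schwarz inequality give

$$\|\rho^{1/2}(w-\bar q)\|_\Gamma^2+\|H^{3/2}\nabla\bar q\|_\Gamma^2+\|H\bar q\|_{\partial\Sigma}^2\lesssim e(q_S,w),\qquad w\in Q_D.\tag{4.2}$$

### 4.2. A thin layer

**Theorem 4.1.** *Let $H\equiv\varepsilon\in(0,1]$, so that $\rho=(\varepsilon^{-1}+\beta_n)^{-1}$. With $\nu=(m+1)^{1/(d-1)}$, the optimum (3.12) is, up to absolute constants,*

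$$1+\frac{\rho}{R\,(\varepsilon^3\nu^2+k\nu)}.$$

*Proof.* Let $j=m+1$. Estimate (4.1) with $G=\Sigma$ and $N=\lceil\nu\rceil$ gives $\lambda_j\lesssim(\varepsilon^3\nu^2+k\nu)/\rho$.

Let $\xi_i^2$ be the Neumann eigenvalues of $\Sigma$, so that $1+\xi_j\asymp\nu$. Suppose the trace of $w\in Q_D$ is orthogonal to the first $j-1$ eigenfunctions. Separation of variables gives $\|\nabla w\|_{\Omega_D}^2\gtrsim\nu\|w\|_\Gamma^2$. For any $q_S$, estimate (4.2) and Friedrichs' inequality give $\varepsilon^3\|\bar q\|_{H^1(\Sigma)}^2\lesssim e(q_S,w)$. Therefore

$$\|w\|_\Gamma^2\lesssim\|w-\bar q\|_\Gamma^2+\nu^{-2}\|\bar q\|_{H^1(\Sigma)}^2\lesssim\big(\rho^{-1}+\varepsilon^{-3}\nu^{-2}\big)e(q_S,w).$$

It follows that $\lambda_j\gtrsim\min\{1,\varepsilon^3\nu^2/\rho\}+k\nu/\rho$. Theorem 3.5 completes the proof. ∎

For the Trace formulation with $k\le\varepsilon^3$, a bounded condition number is thus attainable exactly when

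$$R\,(m+1)^{2/(d-1)}\gtrsim\varepsilon^{-2}.$$

With the viscous velocity block, the coupling rank must be comparable to the number of interface patches of diameter $\varepsilon$. The obstruction is weaker in the Robin formulation, since $\beta_n$ decreases $\rho$.

### 4.3. A curved wall near contact

**Theorem 4.2.** *Let $\beta_n=0$ and $H=\varepsilon+|x'-x_*|^2$, where $x_*$ is the center of $\Sigma$ and $0\le\varepsilon\le1/2$. With $\nu=(m+1)^{1/(d-1)}$, the optimum (3.12) is, up to absolute constants,*

$$1+\frac1{R\,(\varepsilon\nu^2+k^{2/5}\nu^{8/5})}.$$

*Proof.* Here $\rho\asymp H$. Write $y=x'-x_*$. For a power of two $N\geq1$, put

$$r=r(N)=\max\{\varepsilon^{1/2},(k/N)^{1/5}\},\qquad\text{so that}\qquad(Nr)^2\asymp f(N):=\varepsilon N^2+k^{2/5}N^{8/5}.$$

We must show that $\min\{1,\lambda_{m+1}\}\asymp\min\{1,f(\nu)\}$.

*Upper bound.* Choose $\nu\le N<2\nu$. If $Nr>1/4$, there is nothing to prove. Otherwise, apply (4.1) on $G=x_*+(r/2,r)^{d-1}$, where $H\asymp r^2$. Since $k\le Nr^5$,

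$$\lambda_{m+1}\lesssim N^2r^2+kN/r^3\lesssim(Nr)^2.$$

*A weighted estimate.* Multiply $H^2\le\nabla\cdot(H^2y)$ by $\bar q^2$ and integrate by parts over $\Sigma$ with a small ball around $x_*$ removed. The inner boundary term is nonpositive. Using $|y|\le H^{1/2}\le1$, we obtain on this punctured set

$$\|H\bar q\|^2\le\|H\bar q\|_{\partial\Sigma}^2+2\|H\bar q\|\,\|H^{3/2}\nabla\bar q\|.$$

Absorb, shrink the ball, and apply (4.2). This gives

$$\|Hw\|_\Gamma^2\lesssim e_D(w),\qquad w\in Q_D.\tag{4.3}$$

Below, $U_0=\{|y|_\infty<r\}$ and $U_i=\{2^{i-1}r<|y|_\infty<2^ir\}$. We have $H\lesssim r^2$ on $U_0$, and $H\asymp4^ir^2$ on $U_i$ for $i\ge1$.

*The first eigenvalue.* Let $r=r(1)$. We claim that

$$\lambda_1\gtrsim\min\{1,r^2\}.\tag{4.4}$$

If $r^2=\varepsilon$, this follows from (4.3) and $H\ge\varepsilon$. Otherwise $k=r^5$. If $r>1/4$, the trace inequality in $\Omega_D$ suffices. If $r\le1/4$, the scaled Poincaré and trace inequalities on $\{|y|_\infty<2r\}\times(-r,0)$ give

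$$\|w\|_{U_0}^2\lesssim\|w\|_{U_1}^2+r\|\nabla w\|_{\Omega_D}^2\lesssim r^{-4}e_D(w).$$

Since $H\ge r^2$ outside $U_0$, this and (4.3) give $\|H^{1/2}w\|_\Gamma^2\lesssim r^{-2}e_D(w)$. This proves (4.4).

*Higher eigenvalues.* Let $r=r(N)$ with $Nr\le1/4$. For $0\le i\le\log_2N$, divide $U_i$ into cubes of side $h_i=4^ir/(2N)$. There are at most $2(4N)^{d-1}$ cubes in total. Suppose $w$ has mean zero on each of them.

Let $G\subset U_i$ be one of these cubes. If $i\ge1$, or if $i=0$ and $r^2=\varepsilon$, then $h_i/H\asymp(Nr)^{-1}$ on $G$. Poincaré's inequality gives

$$\|H^{1/2}w\|_G^2\lesssim\|H^{1/2}(w-\bar q)\|_G^2+(Nr)^{-2}\|H^{3/2}\nabla\bar q\|_G^2.$$

In the remaining case, $i=0$ and $k=Nr^5$. The trace and Poincaré inequalities on the boxes $G\times(-h_0,0)$ then give

$$\|H^{1/2}w\|_{U_0}^2\lesssim r^2h_0\|\nabla w\|_{\Omega_D}^2\le(Nr)^{-2}k\|\nabla w\|_{\Omega_D}^2.$$

Outside the cubes, $H\ge(Nr)^2$ and (4.3) applies. Summing and using (4.2), we conclude that

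$$\lambda_j\gtrsim(Nr)^2\qquad\text{whenever } j>2(4N)^{d-1}\text{ and }Nr\le1/4.$$

Take the largest power of two $N$ that satisfies both conditions for $j=m+1$. Since $2N$ violates one of them and $f(2N)\le4f(N)$, we get $\lambda_{m+1}\gtrsim\min\{1,f(\nu)\}$. If there is no such $N$, then $\nu\lesssim1$ or $r(1)>1/4$, and (4.4) gives the same conclusion. ∎

For $\varepsilon=0$, the domain is fixed and only the material parameters vary. With $R=1$, $m=0$ and $k\le1$, the best possible condition number is of order $k^{-1/5}$. With $R=1$, coupling rank of order $k^{-(d-1)/4}$ is necessary and sufficient for robustness as $k\to0$. The robustness result of [3] for Lipschitz domains therefore cannot be extended to this cusp by any change of the two pressure blocks.

### 4.4. Interface mass terms in the velocity block

An inexpensive way to increase $R$ is to penalize the normal velocity in the preconditioner. This does not restore robustness.

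**Proposition 4.3.** *Let $H\equiv\varepsilon$ and $\beta_n=0$. Let $\mathcal P=\operatorname{diag}(P_V,P_S,P_D)$, where $\langle P_Vv,v\rangle=\|v\|_A^2+\beta\|v_n\|_\Gamma^2$ for a constant $\beta\ge0$, and $P_S,P_D$ are arbitrary bounded, symmetric, coercive operators. Then*

$$\mathcal K_0(\mathcal P)^2\gtrsim\frac{\min\{\varepsilon,\sqrt k\}}{\varepsilon^3+k}.$$

*In particular, $\mathcal K_0(\mathcal P)\gtrsim\varepsilon^{-3/4}$ for $k=\varepsilon^3$.*

*Proof.* Let (3.1) contain the spectrum. Compactly supported solenoidal fields have eigenvalue $1$, so $c_1\ge1$. Eliminating $p_D$ gives

$$\langle\mathcal A^{-1}(f,0),(f,0)\rangle=\sup_{v\in\ker B_S}\frac{\langle f,v\rangle^2}{\|v\|_A^2+\langle C_D^{-1}B_Dv,B_Dv\rangle}.$$

The left side is at most $\langle P_V^{-1}f,f\rangle/c_0$. Taking $f=P_Vv$ yields

$$\beta\|v_n\|_\Gamma^2\le\mathcal K_0\,\big(\|v\|_A^2+\langle C_D^{-1}B_Dv,B_Dv\rangle\big),\qquad v\in\ker B_S.$$

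Let $a=\min\{\varepsilon,\sqrt k\}$. Let $\psi$ be a scaled smooth bump of diameter $a$, centered at the midpoint of $\Gamma$ and even in $x_d$. Define $v$ by $v_1=\partial_d\psi$ and $v_d=-\partial_1\psi$, with any other component zero. Then $v$ is solenoidal, $v_\tau=0$, and $v_n$ has mean zero. Scaling and the trace and Poincaré inequalities bound the bracket by a multiple of $(a^{-1}+a/k)\|v_n\|_\Gamma^2$. Hence $\beta\lesssim\mathcal K_0/a$.

By (2.3) and (3.6), $\mathcal P\in\mathfrak P(R,0)$ with $R\lesssim1+\beta\varepsilon\lesssim\mathcal K_0\varepsilon/a$. The claim follows from Theorem 4.1. ∎

## 5. Conclusions and outlook

In a narrow gap, the forces exerted by the Stokes and Darcy pressures can nearly cancel. For flat interfaces under (H1) and (H2), a scalar Steklov problem measures this cancellation. Its spectrum determines the best conditioning available for a given velocity factor $R$ and coupling rank $m$. In contrast to the Stokes problem, better diagonal pressure blocks do not suffice. The preconditioner (3.14) supplies the missing coupling.

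Our lower bounds concern the spectrum and are not lower bounds on iteration counts. They do not cover block-triangular preconditioners. Curved interfaces, and the discrete analysis and numerical testing of (3.14), are left for future work.

## Appendix A. Conforming discretizations

Let $V_h\subset V$, $Q_{S,h}\subset Q_S$ and $Q_{D,h}\subset Q_D$ be finite-dimensional. Assume that the discrete divergence is onto and that $\dim\ker B_h>l$. Theorem 3.1 then applies to the Galerkin system, with numbers $s_{j,h}$. Upper bounds on $s_{j,h}$ therefore give lower bounds on $\mathcal K_l$ for every discrete preconditioner in $\mathfrak P(R,m)$.

The discrete pressure norm takes the supremum in (2.2) over $V_h$. It is defined on all of $Q$ and satisfies $\|p\|_{Q,h}\le\|p\|_Q$.

**Proposition A.1.**

1. *Assume (H1) and (H2), and fix the geometry and parameters. If every element of $V\times Q$ is approximated by the discrete spaces as $h\to0$, then $\limsup_{h\to0}s_{j,h}\le s_j$.*
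2. *Let $H\equiv\varepsilon$. Let the simplicial meshes be shape regular and match on $\Gamma$. Let each space contain the continuous piecewise linear functions satisfying its boundary conditions, as the $\boldsymbol P_2$-$P_1$-$P_2$ spaces do. Then, on every such mesh,*

$$s_{j,h}\lesssim(\varepsilon^3\nu^2+k\nu)/\rho,\qquad\nu=j^{1/(d-1)},$$

*with a constant depending only on the shape regularity.*

*Proof.* (1) Let $\pi_h$ be the componentwise orthogonal projection onto the discrete pressure spaces. For $w\in Q_D$,

$$t_h(\pi_hw)\le\|\pi_h\widehat w\|_Q^2\to t(w),\qquad \|(0,\pi_hw)\|_{Q,h}^2\to\|(0,w)\|_Q^2.$$

These are quadratic forms in $w$, so the convergence is uniform on the unit sphere of any finite-dimensional $X\subset Q_D$. Use $\pi_hX$ as the trial space in (3.2).

(2) By shape regularity, the elements in $\Omega_S$ have diameter $\lesssim\varepsilon$. Let $N=\lceil\nu\rceil$. We may assume that $N\varepsilon$ is below a small constant, since otherwise the claim follows from $s_{j,h}\le1$ and $\rho\le\varepsilon$.

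Let $I_h$ be linear nodal interpolation in $\Omega_S$. For $\phi\in\Phi_N(\Sigma)$, put $q_S=I_h\phi$, and let $\phi_h$ be its trace on $\Gamma$. Then $q_S=0$ on $\Gamma^\sigma$, and the interpolation estimates give

$$\|\phi-\phi_h\|_\Gamma\le\tfrac12\|\phi\|_\Gamma,\qquad \|\nabla\phi_h\|_\Gamma\lesssim N\|\phi\|_\Gamma,\qquad e_S(q_S)\lesssim\varepsilon^3N^2\|\phi\|_\Gamma^2.$$

Let $w$ be a Scott–Zhang interpolant [14] of $\phi_h(x')(1+Nx_d)_+$ that preserves the traces on $\Gamma$ and on $x_d=-1$. The map $\phi\mapsto w$ is linear and injective, and

$$t_h(w)\le\|(q_S,w)\|_Q^2\lesssim e(q_S,w)\lesssim(\varepsilon^3N^2+kN)\|\phi\|_\Gamma^2.$$

Finally, $v=\boldsymbol n\,I_h\big((1-x_d/\varepsilon)\phi\big)\in V_h$ satisfies $v_n=\phi_h$, $v_\tau=0$ and $\|v\|_A^2\lesssim\rho^{-1}\|\phi\|_\Gamma^2$. Therefore

$$\|(0,w)\|_{Q,h}^2\ge\frac{\|\phi_h\|_\Gamma^4}{\|v\|_A^2}\gtrsim\rho\|\phi\|_\Gamma^2.$$

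Since $\dim\Phi_N(\Sigma)\ge j$, the claim follows from (3.2). ∎
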